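\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Exact Convergence Rates of Reduced Rank Multivariate Kernel Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reduced rank multivariate kernel ridge regression estimates, from $n$ noisy observations, a function whose $p$ components span a space of dimension $r$. \citet{wang2020} gave a convergence rate that requires sub-Gaussian errors, restricts the growth of $p$, and has a leading term that does not depend on $r$. We determine the worst-case $L_2$ risk of this predictor, up to constants, for errors with $q\ge2$ moments. On quasi-uniform designs the result holds for all $n,p,r$ and all signal and noise levels, and the lower bound covers every data-driven choice of the tuning parameters. If the components have bounded norms in a Sobolev space of order $\nu$ in $d$ variables, the predictor is minimax optimal exactly when $q\ge2+d/\nu$. For arbitrary norms the threshold is $q=4$. At $q=2$ the rank constraint brings no gain in the worst case. We then show that a local median step restores the minimax rate under finite variance alone.
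\end{abstract}

\section{Introduction}

Many regression problems involve a large number of responses recorded at the same inputs, such as expression levels of genes, spectra, or outputs of a simulator. Multivariate regression, or multi-task learning, fits these responses jointly, in the hope that a few common factors drive all of them. For linear models this idea leads to reduced rank regression \citep{izenman1975}, whose risk under light-tailed errors is well understood; see \citet{negahban2011}, \citet{bunea2011} and \citet{giraud2011}. Heavier tails are treated by \citet{bing2019}, who select the rank under four moments in certain asymptotic regimes, and by \citet{fan2021}, who shrink the data before fitting.

For nonlinear responses, \citet{mukherjee2011} added a rank constraint to kernel ridge regression, and \citet{foygel2012} studied additive models of low rank. \citet{brogat2022} analyzed a related kernel predictor with outputs in a Hilbert space; their bound on the squared error is of order $n^{-1/2}$ at best. \citet{kostic2023} obtained rates for reduced rank estimators of Koopman operators. Without a rank constraint, kernel ridge regression has the optimal rate in $n$ for vector-valued outputs \citep{li2024}, and for a scalar output it remains optimal under heavy-tailed errors \citep{mollenhauer2025}. Least squares over general classes, in contrast, can need more than two moments \citep{han2019}.

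The result closest to ours is Theorem 2 of \citet{wang2020}. It concerns a function $F$ of rank $r$ with $p$ components, each of smoothness $\nu$ in $d$ variables. For sub-Gaussian errors and a rank constraint $r_1\ge r$, it bounds the squared $L_2$ error by
\begin{equation}\label{eq:WZ}
O_P\Big(\max\big\{p^{\frac{2\nu}{2\nu+d}}\|F\|^{\frac{2d}{2\nu+d}},\,r_1\big\}\,n^{-\frac{2\nu}{2\nu+d}}\Big).
\end{equation}
It also imposes a growth condition, which reads $p=o(n^{d/(2\nu+d)})$ when $\|F\|^2\asymp p$ and $r_1$ is bounded. The first term of \eqref{eq:WZ} is the same for $r=1$ as for $r=p$. The bound therefore leaves open how much the rank constraint gains, and for which errors.

In this work we answer both questions by finding the worst-case rate of the predictor. For errors with $q\in[2,4]$ moments, the factor $p$ in \eqref{eq:WZ} can be replaced by
\[
\max\big\{r,\ p^{2/q}(r/n)^{1-2/q}\big\},
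\]
at the additive cost $rp/n$ and with no restriction on $p$. We prove a matching lower bound for every tuning rule, and deduce the exact number of moments needed for minimax optimality. We also give a modified predictor that is minimax optimal with two moments.

\section{Background and methodology}
This section fixes the notation and writes both predictors in the form used in the proofs.

\subsection{Univariate kernel ridge regression}
Let $\Omega\subset\RR^d$ be compact and convex with nonempty interior. Let $\Psi$ be the Mat\'ern kernel with $\Psi(0)=1$ and Fourier transform proportional to $(1+|\omega|^2)^{-\nu}$, where $\nu>d/2$ and $|\cdot|$ is the Euclidean norm. Its reproducing kernel Hilbert space $\cN$ on $\Omega$ is the Sobolev space $H^\nu(\Omega)$, with an equivalent norm \citep[Chapter 10]{wendland2004}. We write
\[
\alpha=\frac{\nu}{d}>\frac12,\qquad \gamma=\frac{2\nu}{2\nu+d}.
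\]

Given distinct points $x_1,\dots,x_n\in\Omega$ and $\lambda>0$, put
\[
g(X)=(g(x_i))_{i\le n},\qquad \|g\|_n^2=\frac1n|g(X)|^2,\qquad \|g\|_\lambda^2=\|g\|_n^2+\lambda\|g\|_\cN^2 .
\]
Let $\cS$ be the span of the functions $\Psi(\cdot-x_i)$, let $K=(\Psi(x_i-x_j))_{ij}$, and define
\[
W=\big\{K(K+n\lambda I_n)^{-1}\big\}^{1/2}.
\]
The matrix $W$ is symmetric with eigenvalues in $(0,1)$. We denote its columns by $w_1,\dots,w_n$. For $g\in\cS$ we have $\|g\|_\cN^2=g(X)^TK^{-1}g(X)$, and hence
\begin{equation}\label{eq:iso}
n\|g\|_\lambda^2=|W^{-1}g(X)|^2 .
\end{equation}
Given data $y\in\RR^n$, univariate kernel ridge regression minimizes $n^{-1}|y-g(X)|^2+\lambda\|g\|_\cN^2$. The minimizer is the element of $\cS$ with fitted values $W^2y$.

\subsection{Reduced rank multivariate kernel ridge regression}
For $G=(g_1,\dots,g_p)^T\in\cN^p$, let $\|G\|^2=\sum_k\|g_k\|_\cN^2$, and define $\|G\|_{L_2}$, $\|G\|_n$ and $\|G\|_\lambda$ by summing squares in the same way. The rank of $G$ is the dimension of the span of its components. For $1\le r\le p$ and $R>0$, let $\mathcal A_r(R)$ be the class of functions with rank at most $r$ and $\|G\|\le R$. We observe the $n\times p$ matrix
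\[
Y=F(X)+\cE,\qquad F(X)=(f_k(x_i))_{ik},\qquad \cE=(\epsilon_{ik})_{ik}.
\]

For a matrix $Z$, we write $\|Z\|_\HS$ for the Frobenius norm and $\|Z\|_\op$ for the operator norm. We write $[Z]_r$ for the singular value decomposition truncated at rank $r$, with ties broken by any fixed measurable rule. The quantity $\|Z\|_{(r)}=\|[Z]_r\|_\HS$ is a norm.

The predictor of \citet{mukherjee2011} is
\begin{equation}\label{eq:est}
\hat F=\hat F_{\lambda,r_1}\in\operatorname*{argmin}_{G\in\cN^p,\ \mathrm{rank}(G)\le r_1}\ \frac1n\|Y-G(X)\|_\HS^2+\lambda\|G\|^2 .
\end{equation}
Our $\lambda$ is $p\lambda_1$ in the notation of \citet{wang2020}. We allow $\lambda=\infty$, which gives $\hat F=0$.

Projecting the components of $G$ onto $\cS$ preserves $G(X)$, does not raise the rank, and lowers the norm unless $G\in\cS^p$. Thus $\hat F\in\cS^p$. On $\cS^p$ the ranks of $G$ and $G(X)$ agree, and by \eqref{eq:iso} the objective is $n^{-1}\|W^{-1}G(X)-WY\|_\HS^2$ plus a constant. This gives the known closed form
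\begin{equation}\label{eq:closed}
\hat F(X)=W[WY]_{r_1}.
\end{equation}

\section{Theoretical properties}\label{sec:theory}
This section contains the main results. We make one assumption on the errors and one on the design.

\begin{assumption}\label{as:noise}
The $\epsilon_{ik}$ are independent with a common law in $\mathcal P_q(\sigma)$, the set of laws with mean zero and $\EE|\epsilon|^q\le\sigma^q$. Here $2\le q\le4$ and $\sigma>0$.
\end{assumption}

\begin{assumption}\label{as:design}
There are $h\in(0,1]$ and $\kappa\ge1$ such that, for all $x\in\Omega$ and $t\in[h,1]$,
\[
\kappa^{-1}nt^d\le\#\{i:|x_i-x|\le t\}\le\kappa nt^d .
\]
\end{assumption}

Taking $x=x_1$ shows that $nh^d\ge1/\kappa$. We call the design \emph{quasi-uniform} if, in addition, $|x_i-x_j|\ge h/\kappa$ for $i\ne j$. In that case $h^d\asymp1/n$. Grids and maximal separated subsets of $\Omega$ are quasi-uniform, by comparison of volumes.

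Assumption \ref{as:design} also covers points drawn independently from a density bounded away from zero and infinity. By Chernoff's bound and a union bound over dyadic radii and nets of centers, it then holds with $h^d\asymp(\log n)/n$ and fixed $\kappa$, with probability tending to one. For such designs our statements are conditional on the points.

Throughout, $c$ and $C$ are positive constants that depend only on $\Omega$, $\nu$ and $\kappa$, and $a\asymp b$ means $cb\le a\le Cb$. Define
\[
m_\lambda=\max\{\lambda,h^{2\nu}\}^{-\frac{d}{2\nu}},\qquad
s_q(r)=\max\Big\{r,\ p\Big(\frac{r}{np}\Big)^{1-2/q}\Big\}.
\]
Note that $r\le s_q(r)\le p$ and $s_2(r)=p$.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:noise} and \ref{as:design} hold. If $F\in\cN^p$ has rank at most $r_1\le p$ and $h^{2\nu}\le\lambda<\infty$, then
\[
\EE\|\hat F_{\lambda,r_1}-F\|_{L_2}^2\le C\Big[\lambda\|F\|^2+\frac{\sigma^2}{n}\min\big\{p\,m_\lambda,\ r_1p+s_q(r_1)\,m_\lambda\big\}\Big].
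\]
\end{theorem}

To describe the best tuning, let
\[
\varphi(s)=R^{\frac{2d}{2\nu+d}}\Big(\frac{\sigma^2s}{n}\Big)^{\frac{2\nu}{2\nu+d}},
\]
and set
\[
\rho_q=\min\Big\{R^2,\ \varphi(p),\ \frac{\sigma^2rp}{n}+\varphi(s_q(r))\Big\},\qquad
\rho_*=\min\Big\{R^2,\ \varphi(p),\ \frac{\sigma^2rp}{n}+\varphi(r)\Big\}.
\]
We call $\lambda$ \emph{admissible} if $h^{2\nu}\le\lambda\le\infty$. On a quasi-uniform design we call every $\lambda\in(0,\infty]$ admissible. The worst-case risk of the best tuned predictor is
\[
\mathcal R_q=\inf_{\hat\lambda,\hat r_1}\ \sup_{F\in\mathcal A_r(R)}\ \sup_{\mathcal P_q(\sigma)}\ \EE\|\hat F_{\hat\lambda,\hat r_1}-F\|_{L_2}^2 .
\]
The infimum is over all measurable functions of the data with $\hat\lambda$ admissible and $1\le\hat r_1\le p$. It includes cross validation, and also rules that know $r,R,\sigma$ and $q$. The next theorem is our main result.

\begin{theorem}\label{thm:main}
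Under Assumption \ref{as:design}, for all $n,p,R,\sigma$, all $1\le r\le p$ and all $q\in[2,4]$,
\[
c\big(\rho_q+R^2n^{-2\nu/d}\big)\le\mathcal R_q\le C\big(\rho_q+R^2h^{2\nu}\big).
\]
The upper bound is attained by $r_1=r$ and a deterministic $\lambda$. In particular, on a quasi-uniform design $\mathcal R_q\asymp\rho_q+R^2n^{-2\nu/d}$.
\end{theorem}

For comparison, let $\mathcal M_q$ be the minimax risk, defined like $\mathcal R_q$ but with the infimum over all predictors.

\begin{theorem}\label{thm:minimax}
Under the conditions of Theorem \ref{thm:main},
\[
c\big(\rho_*+R^2n^{-2\nu/d}\big)\le\mathcal M_q\le C\big(\rho_*+R^2h^{2\nu}\big).
\]
\end{theorem}

The lower bound in Theorem \ref{thm:minimax} uses normal errors and a standard argument. The upper bound says that two moments already permit the normal rate; it is attained by the predictor of Section \ref{sec:median}. The last two theorems together tell us when \eqref{eq:est} itself is optimal.

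\begin{corollary}\label{cor}
Consider quasi-uniform designs and a fixed $q\in[2,4]$.
\begin{enumerate}
\item[(a)] The ratio $\mathcal R_q/\mathcal M_q$ is bounded over all $(n,p,r,R,\sigma)$ with $R^2\le\sigma^2p$ if and only if $q\ge2+d/\nu$.
\item[(b)] The ratio is bounded over all $(n,p,r,R,\sigma)$ if and only if $q=4$.
\end{enumerate}
Below these thresholds the ratio can grow as a power of $n$.
\end{corollary}

Hence moments beyond the fourth, including sub-Gaussian tails, do not improve the rate further. Examples \ref{eg1} and \ref{eg2} prove the corollary, and Example \ref{eg3} returns to \eqref{eq:WZ}.

\begin{example}[Components of bounded norm]\label{eg1}
Let $R^2\le\sigma^2p$. Then $\rho_*\ge R^2/n$. For both quasi-uniform and random designs $h^{2\nu}\le C/n$, so $\mathcal R_q\asymp\rho_q$ and $\mathcal M_q\asymp\rho_*$.

Suppose $q\ge2+d/\nu$, that is, $1-2/q\ge1-\gamma$. Write $s=s_q(r)$. If $s=r$ then $\rho_q=\rho_*$. Otherwise $r<s\le p\{r/(np)\}^{1-\gamma}$, which forces $r/(np)<n^{-1/\gamma}$. It follows that $(s/p)^\gamma\le n^{\gamma-1}$ and
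\[
\varphi(s)\le\sigma^2p\,(s/p)^\gamma n^{-\gamma}\le\sigma^2p/n .
\]
Thus $\rho_q\le2\rho_*$. When $R^2=\sigma^2p$, the risk per response is
\[
\frac{\mathcal R_q}{p}\asymp\sigma^2\min\Big\{n^{-\gamma},\ \frac rn+\Big(\frac r{np}\Big)^{\gamma}\Big\}.
\]
For bounded $r$ and $p\ge n^{d/(2\nu)}$ this is the parametric rate $1/n$. The bound \eqref{eq:WZ}, where it applies, gives $n^{-\gamma}$ per response.

Now suppose $q<2+d/\nu$. Take $r=1$, $p=\lceil n^{d/(2\nu)}\rceil$ and $R^2=\sigma^2p$. Then $\rho_*\asymp\varphi(1)\asymp\sigma^2p/n$, while $s_q(1)\asymp n^{(2+d/\nu)/q-1}$. Since $\varphi(s_q(1))\le\varphi(p)\le R^2$, the ratio $\rho_q/\rho_*$ has order $s_q(1)^\gamma$, a positive power of $n$.
\end{example}

\begin{example}[Arbitrary signal strength]\label{eg2}
Let $\mu(s)=\{nR^2/(\sigma^2s)\}^{1-\gamma}$, so that
\begin{equation}\label{eq:mu}
\varphi(s)=R^2\mu(s)^{-2\alpha}=\sigma^2s\,\mu(s)/n .
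\end{equation}
Take $q=4$ and suppose $s=s_4(r)>r$, so that $s=\sqrt{pr/n}$. If $\mu(s)\ge n$, then $\varphi(s)\le R^2n^{-2\alpha}$. If $\mu(s)<n$, then $s\mu(s)\le\sqrt{pr\mu(s)}\le p+r\mu(r)$, and so $\varphi(s)\le\sigma^2p/n+\varphi(r)$. In all cases $\rho_4\le2\rho_*+R^2n^{-2\alpha}$.

For $q<4$, take $r=1$, $p=n$ and $R^2=\sigma^2n^{2\alpha}$. Then $\varphi(s)=\sigma^2s^\gamma$ and $s_q(1)=n^{4/q-1}$. On a quasi-uniform design $\mathcal M_q\asymp\sigma^2$, whereas $\mathcal R_q\asymp\sigma^2n^{(4/q-1)\gamma}$.
\end{example}

\begin{example}[Finite variance]\label{eg3}
Let $q=2$ and $R=\|F\|$, and take the tuning $\lambda=\{\sigma^2p/(nR^2)\}^\gamma$ of \citet{wang2020}. Provided $\lambda\ge h^{2\nu}$, Theorem \ref{thm:upper} bounds the risk by $C\varphi(p)$ for every $r_1\ge r$. This is \eqref{eq:WZ} in expectation, without the term $r_1$, the growth condition or the sub-Gaussian assumption. For random designs the proviso holds when $R^2\le c\sigma^2pn^{2\alpha}(\log n)^{-2\alpha-1}$, which covers the three theoretical examples in that paper.

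The choice $r_1=p$ is allowed here, so elementwise kernel ridge regression attains the same bound. Moreover $\rho_2=\min\{R^2,\varphi(p)\}$ for every $r$. By Theorem \ref{thm:main}, with only two moments the rank constraint gains nothing in the worst case, even for $r=1$.
\end{example}

\section{Local median correction}\label{sec:median}
The loss for small $q$ comes from a few large errors, which take over the leading singular vectors in \eqref{eq:closed}. We remove it by using the fact that the median of three independent variables with finite variance has a finite fourth moment. The median is biased for skewed errors, but the bias is the same for all responses and can be cancelled. The construction combines the median-of-means idea with the local medians and bias correction used by \citet{brown2008} for a single response.

Choose a maximal set of points $c_b\in\Omega$ with mutual distances greater than $2h$. The closed balls $B(c_b,h)$ are disjoint, and each contains at least $L=\lceil nh^d/\kappa\rceil$ design points. We can therefore form $L$ disjoint subsets of the design, called \emph{layers}, each with one point in every ball. Every point of $\Omega$ is within $3h$ of every layer.

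Let $h_0$ and $C_0$ be the constants in (F4) of Appendix \ref{app:A}. Suppose $h\le h_0$ and $L\ge3$, and put $t=C_0h$. The corrected predictor is computed as follows.
\begin{enumerate}
\item Form three disjoint groups of $\lfloor L/3\rfloor$ layers. Choose a maximal set $z_1,\dots,z_{n'}\in\Omega$ with mutual distances greater than $2t$.
\item For each group $l\in\{1,2,3\}$ and each $j$, consider weights $(u_i)$ supported on the points of group $l$ in $B(z_j,t)$ such that $\sum_iu_i\pi(x_i)=\pi(z_j)$ for all polynomials $\pi$ of degree less than $\nu$. Take the weights of least Euclidean norm, which are those of local polynomial regression, and set $Y^{(l)}_{jk}=\sum_iu_iY_{ik}$.
\item Let $Y^*$ be the entrywise median of $Y^{(1)},Y^{(2)},Y^{(3)}$. With $J=\mathbf 1\mathbf 1^T/p\in\RR^{p\times p}$, put
\[
\tilde Y=Y^*(I_p-J)+Y^{(1)}J .
\]
\item Let $\tilde F_{\lambda,r_1}$ be the predictor \eqref{eq:est} computed from the points $z_1,\dots,z_{n'}$ and the data $\tilde Y$.
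\end{enumerate}
Steps 1--3 require no truncation level and no knowledge of $\sigma$, $R$ or $r$.

\begin{theorem}\label{thm:median}
Let Assumption \ref{as:noise} hold with $q=2$, and let Assumption \ref{as:design} hold with $h\le h_0$ and $L\ge3$. If $F\in\cN^p$ has rank at most $r_1$ and $(2t)^{2\nu}\le\lambda<\infty$, then
\[
\EE\|\tilde F_{\lambda,r_1}-F\|_{L_2}^2\le C\Big[\lambda\|F\|^2+\frac{\sigma^2}{n}\min\big\{p\,m_\lambda,\ r_1p+r_1m_\lambda\big\}\Big].
\]
\end{theorem}

\section{Numeric examples}
We illustrate the rates with $d=\nu=1$, $r=1$, $R^2=\sigma^2p$ and $p\asymp n^b$. The threshold in Corollary \ref{cor}(a) is then $q=3$. By Theorem \ref{thm:main}, the risk per response has order $\sigma^2n^{-\zeta}$, where
\[
\zeta=\min\Big\{1,\ \tfrac23(1+b),\ \tfrac23\big[1+(1+b)(1-2/q)\big]\Big\}.
\]
Table \ref{tab} lists some values. They are computed from the theorems, not simulated. For $q=2.5$ the predictor \eqref{eq:est} is optimal for small $p$ and for very large $p$, but not in between.

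\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
 & $b=1/4$ & $b=1/2$ & $b=1$ & $b=2$\\
\midrule
Bound \eqref{eq:WZ} with $r_1=1$, sub-Gaussian & $2/3$ & -- & -- & --\\
Predictor \eqref{eq:est}, $q=2$ & $2/3$ & $2/3$ & $2/3$ & $2/3$\\
Predictor \eqref{eq:est}, $q=2.5$ & $5/6$ & $13/15$ & $14/15$ & $1$\\
Predictor \eqref{eq:est}, $q\ge3$ & $5/6$ & $1$ & $1$ & $1$\\
Corrected predictor, $q\ge2$ (minimax) & $5/6$ & $1$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\caption{The exponent $\zeta$. A dash means that the growth condition for \eqref{eq:WZ} fails.}
\label{tab}
\end{table}

\section{Discussion}
We have found the worst-case rate of reduced rank multivariate kernel ridge regression for each number of moments $q\ge2$, and a correction that attains the minimax rate with two.

The results have some limits. As in \citet{wang2020}, the optimal tuning depends on unknown quantities. The least favorable error law in Theorem \ref{thm:main} depends on $n,p,r$. For random designs the lower bound covers only $\lambda\ge h^{2\nu}$, and the terms $R^2h^{2\nu}$ and $R^2n^{-2\nu/d}$ differ by a power of $\log n$; this difference matters only for very strong signals. Theorem \ref{thm:upper} uses only independence and the moment bound, but Theorem \ref{thm:median} needs a common error law across responses. We have not studied dependent responses or the nuclear norm relaxation.

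\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\numberwithin{proposition}{section}

\section{Properties of the reproducing kernel Hilbert space}\label{app:A}
We identify $g\in\cN$ with its extension to $\RR^d$ by the operator of \citet{stein1970}, which is bounded on $L_2$ and, by interpolation, on $H^\nu$. Let $|g|_{\nu,B}$ be the Sobolev seminorm of order $\nu$ on a ball $B$, in the Slobodeckij form if $\nu$ is not an integer. We use four known facts.

\begin{enumerate}
\item[(F1)] $\|g\|_\infty^2\le C\|g\|_{L_2}^{2-1/\alpha}\|g\|_\cN^{1/\alpha}$. This is the Gagliardo--Nirenberg inequality. It follows by splitting the Fourier integral of $g$ at one radius and optimizing the radius.
\item[(F2)] For every ball $B$ of radius $t$ there is a polynomial $\pi$ of degree less than $\nu$ with $\sup_B|g-\pi|\le Ct^{\nu-d/2}|g|_{\nu,B}$. This is the Bramble--Hilbert lemma \citep{dupont1980} with the Sobolev embedding and scaling. For a family of balls with bounded overlap, $\sum_B|g|_{\nu,B}^2\le C\|g\|_\cN^2$.
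\item[(F3)] Fix a smooth $\psi$ supported in the open unit ball. If the open balls with centers $a_j$ and radius $t\le1$ are disjoint, then $\|\sum_j\theta_j\psi((\cdot-a_j)/t)\|_\cN^2\le Ct^{d-2\nu}|\theta|^2$. This follows by scaling in $L_2$ and $H^{\lceil\nu\rceil}$ and interpolating.
\item[(F4)] There are constants $h_0>0$ and $C_0\ge1$, with $2C_0h_0\le1$, that have the following property. Let $h\le h_0$, and let every point of $\Omega$ be within $3h$ of a finite set $\{y_i\}\subset\Omega$. Then for each $x\in\Omega$ there are weights $u_i$, vanishing for $|y_i-x|>C_0h$, with $\sum_i|u_i|\le C$ and $\sum_iu_i\pi(y_i)=\pi(x)$ for all polynomials $\pi$ of degree less than $\nu$. This is Theorem 3.14 of \citet{wendland2004}, which applies because $\Omega$ satisfies an interior cone condition.
\end{enumerate}

The next three propositions are proved in Appendix \ref{app:C}. The first is a sampling inequality of a familiar type; compare \citet{narcowich2005}.

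\begin{proposition}\label{prop:sampling}
Under Assumption \ref{as:design}, $\|g\|_{L_2}\le C\|g\|_\lambda$ for all $g\in\cN$ and $\lambda\ge h^{2\nu}$.
\end{proposition}

\begin{proposition}\label{prop:lev}
Let Assumption \ref{as:design} hold and let $\lambda$ be finite and admissible. Then:
\begin{enumerate}
\item[(i)] $|w_i|^2\le Cm_\lambda/n$ for all $i$;
\item[(ii)] $|w_i|^2\ge cm_\lambda/n$ for all $i$, if $m_\lambda\ge1$;
\item[(iii)] $\|g\|_\cN^2\le Cm_\lambda^{2\alpha}\|g\|_\lambda^2$ for all $g\in\cS$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:test}
For every design and every integer $N\ge1$ there are functions $\psi_1,\dots,\psi_N$, orthonormal in $L_2(\Omega)$, such that for all $\theta\in\RR^N$ and $g\in\cN$,
\[
\Big\|\sum_j\theta_j\psi_j\Big\|_\cN^2\le CN^{2\alpha}|\theta|^2,\quad
\Big\|\sum_j\theta_j\psi_j\Big\|_n^2\le C|\theta|^2,\quad
\sum_j\langle g,\psi_j\rangle_{L_2}^2\le CN^{-2\alpha}\|g\|_\cN^2 .
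\]
If $N=n$, they vanish at all design points.
\end{proposition}

\section{Proofs of Theorems \ref{thm:upper}--\ref{thm:median}}
We first state three lemmas, whose proofs are in Appendix \ref{app:C}. The first is deterministic. It adapts to the kernel setting the reduction to the norm $\|\cdot\|_{(r)}$ used for linear models by \citet{giraud2011}; see also \citet{bunea2011}.

\begin{lemma}\label{lem:det}
For any data matrix $Y$, any $F\in\cN^p$ of rank at most $r_1$ and any $0<\lambda<\infty$,
\[
\|\hat F-F\|_\lambda\le\sqrt\lambda\,\|F\|+3n^{-1/2}\|W(Y-F(X))\|_{(r_1)} .
\]
\end{lemma}

The second lemma controls the noise term. \citet{vershynin2011} bounded the operator norm of such products under more than four moments. We need a bound for $\|\cdot\|_{(r)}$ under fewer moments, which must take the sizes of the columns of $W$ into account.

\begin{lemma}\label{lem:noise}
Let $W$ be any deterministic $n\times n$ matrix with columns $w_i$ and $\|W\|_\op\le1$. Let $\cE$ be an $n\times p$ matrix with independent centered entries and $\EE|\epsilon_{ik}|^q\le1$, where $q\in[2,4]$. Put $A=p\sum_i|w_i|^q$. Then for every integer $r\ge1$, with an absolute constant $C$,
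\[
\EE\|W\cE\|_{(r)}^2\le C\big\{r(\|W\|_\HS^2+p)+r^{1-2/q}A^{2/q}\big\}.
\]
\end{lemma}

\begin{lemma}\label{lem:gauss}
For every design and every $q\in[2,4]$, $\mathcal M_q\ge c(\rho_*+R^2n^{-2\alpha})$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:upper}}
Write $m=m_\lambda$. By Proposition \ref{prop:lev}(i), $\|W\|_\HS^2\le Cm$ and $A^{2/q}\le C(np)^{2/q}m/n$. Hence $r_1^{1-2/q}A^{2/q}\le Cs_q(r_1)m$. Lemma \ref{lem:noise}, applied to $\cE/\sigma$, gives
\[
\EE\|W\cE\|_{(r_1)}^2\le C\sigma^2\{r_1p+s_q(r_1)m\}.
\]
Also $\EE\|W\cE\|_{(r_1)}^2\le\EE\|W\cE\|_\HS^2\le C\sigma^2pm$. The theorem now follows from Lemma \ref{lem:det} and Proposition \ref{prop:sampling}. \qed

\subsection{Proof of Theorem \ref{thm:main}}
For the upper bound, take $r_1=r$ and
\begin{equation}\label{eq:tune}
\lambda=\max\{h^{2\nu},\ \varphi(s)/R^2\},\qquad s\in\{p,\ s_q(r)\}.
\end{equation}
By \eqref{eq:mu}, $m_\lambda\le\mu(s)$ and so $\sigma^2sm_\lambda/n\le\varphi(s)$. Also $\lambda R^2\le\varphi(s)+R^2h^{2\nu}$. Theorem \ref{thm:upper} thus gives the second and third entries of $\rho_q$, and $\lambda=\infty$ gives the first.

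We turn to the lower bound. The idea is that a small $\lambda$ lets isolated errors into the predictor, while a large $\lambda$ makes the predictor too smooth to approximate $F$. The first effect is related to the way large entries determine the top eigenvalues of heavy-tailed random matrices \citep{auffinger2009}.

Write $s=s_q(r)$, $\mu=\mu(s)$ and $\varphi=\varphi(s)$. Let $\delta\in(0,1)$ be a small constant, to be fixed at the end. The constants $c,C$ in Steps 1--4 do not depend on $\delta$.

If $s=r$, then $\rho_q=\rho_*$. If $\mu\le r\delta^{-1/2}$, then $\varphi\le\delta^{-1/2}\sigma^2rp/n$ by \eqref{eq:mu}, and so $\rho_q\le(1+\delta^{-1/2})\rho_*$. In both cases Lemma \ref{lem:gauss} suffices, since $\mathcal R_q\ge\mathcal M_q$. We may therefore assume
\begin{equation}\label{eq:case}
s=p\{r/(np)\}^{1-2/q},\qquad \sqrt\delta\,\mu>r .
\end{equation}
Since $\rho_q\le\rho_*+\varphi$, it is then enough to prove $\mathcal R_q\ge\delta\varphi/120$.

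\medskip\noindent\textbf{Step 1: the errors.}
Let $a=\sigma(np/r)^{1/q}$. Let $\epsilon_{ik}$ take each of the values $\pm a$ with probability $r/(2np)$, and be zero otherwise. This law belongs to $\mathcal P_q(\sigma)$, and $ra^2/n=\sigma^2s$.

Let $N_k$ be the number of nonzero entries in column $k$ of $\cE$, and let $U=\#\{k:N_k=1\}$. The variable $U$ is binomial, with mean $r\{1-r/(np)\}^{n-1}\ge r/e$. By the Paley--Zygmund inequality,
\[
\PP(U\ge r/6)\ge\frac14\cdot\frac{\EE U}{1+\EE U}\ge\frac1{4(1+e)}>\frac1{15}.
\]
Also $\EE\sum_kN_k^2\le p(r/p+r^2/p^2)\le2r$. By Markov's inequality, the event
\[
\mathcal G=\Big\{U\ge r/6,\ \sum_kN_k^2\le60r\Big\}
\]
has probability at least $1/30$.

\medskip\noindent\textbf{Step 2: the function.}
Apply Proposition \ref{prop:test} with $N=\lceil\mu\rceil$. By \eqref{eq:case}, $r\le N\le2\mu$. Set
\[
F=(\delta\varphi/r)^{1/2}(\psi_1,\dots,\psi_r,0,\dots,0)^T .
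\]
Then $\|F\|_{L_2}^2=\delta\varphi$, $\|F\|_n^2\le C\delta\varphi$ and $\|F\|^2\le C\mu^{2\alpha}\delta\varphi=C\delta R^2$. So $F\in\mathcal A_r(R)$ for small $\delta$. We claim that on $\mathcal G$,
\begin{equation}\label{eq:claim}
\|\hat F_{\lambda,r_1}-F\|_{L_2}^2\ge\delta\varphi/4\quad\text{for all admissible $\lambda$ and all $r_1$ simultaneously.}
\end{equation}
The claim gives $\mathcal R_q\ge\delta\varphi/120$.

Suppose that \eqref{eq:claim} fails for some $(\lambda,r_1)$ at an outcome in $\mathcal G$. Then $\lambda<\infty$. The components of $\hat F$ lie in a subspace of $L_2$ of dimension at most $r_1$. The projections of $\psi_1,\dots,\psi_r$ onto this subspace have total squared norm at most $r_1$, so $\|\hat F-F\|_{L_2}^2\ge(r-r_1)\delta\varphi/r$. From this and the triangle inequality,
\begin{equation}\label{eq:three}
r_1>\frac{3r}4,\qquad \|\hat F\|_{L_2}^2\le\frac94\delta\varphi,\qquad \sum_{k\le r}\langle\hat f_k,\psi_k\rangle_{L_2}^2\ge\frac{\delta\varphi}4 .
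\end{equation}
Put $m=m_\lambda$, $u=m/\mu$ and $V=\|\hat F\|_\lambda^2$. By \eqref{eq:iso}, \eqref{eq:closed} and \eqref{eq:mu},
\begin{equation}\label{eq:V}
nV=\|WY\|_{(r_1)}^2=\langle\hat F(X),Y\rangle_\HS,\qquad \frac{ra^2m}{n^2}=u\varphi .
\end{equation}

\medskip\noindent\textbf{Step 3: $\lambda$ cannot be large.}
The last inequality in \eqref{eq:three} and Proposition \ref{prop:test} give $\|\hat F\|^2\ge c\mu^{2\alpha}\delta\varphi$. By Proposition \ref{prop:lev}(iii), it follows that $V\ge c\,u^{-2\alpha}\delta\varphi$.

On the other hand, column $k$ of $W\cE$ has norm at most $aN_k\max_i|w_i|$. By Proposition \ref{prop:lev}(i) and \eqref{eq:V},
\[
V\le2\|F\|_n^2+\frac2n\|W\cE\|_\HS^2\le C(\delta+u)\varphi .
\]
If $u\le\sqrt\delta$, these two bounds give $\delta^{1/2-\alpha}\le C$. This is false for small $\delta$, because $\alpha>1/2$. Hence $u>\sqrt\delta$, and \eqref{eq:case} then shows that $m>1$.

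\medskip\noindent\textbf{Step 4: $\lambda$ cannot be small.}
A column with $N_k=1$ gives a column $\pm aw_i$ of $W\cE$. The quantity $\|W\cE\|_{(r_1)}^2$ is at least the total squared norm of any $r_1$ or fewer columns, and $\min\{U,r_1\}\ge r/6$. By Proposition \ref{prop:lev}(ii), $n^{-1}\|W\cE\|_{(r_1)}^2\ge cu\varphi$. Therefore $\sqrt V\ge\sqrt{cu\varphi}-\|F\|_n$. Since $\|F\|_n^2\le C\sqrt\delta\,u\varphi$, for small $\delta$ we obtain
\begin{equation}\label{eq:Vlow}
V\ge cu\varphi,\qquad V\ge4\|F\|_n^2 .
\end{equation}

It remains to pass from $V$ to the $L_2$ norm of $\hat F$. By \eqref{eq:Vlow}, $\langle\hat F(X),F(X)\rangle_\HS\le n\sqrt V\|F\|_n\le nV/2$. So \eqref{eq:V} gives
\[
\frac{nV}2\le\langle\hat F(X),\cE\rangle_\HS\le a\sum_kN_k\|\hat f_k\|_\infty\le a\Big(60r\sum_k\|\hat f_k\|_\infty^2\Big)^{1/2}.
\]
Let $\beta=1/(2\alpha)\in(0,1)$. By (F1), H\"older's inequality and Proposition \ref{prop:lev}(iii),
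\[
\sum_k\|\hat f_k\|_\infty^2\le C\|\hat F\|_{L_2}^{2(1-\beta)}\|\hat F\|^{2\beta}\le Cm\,V^\beta\|\hat F\|_{L_2}^{2(1-\beta)} .
\]
Combining the last two displays with \eqref{eq:V} and \eqref{eq:Vlow},
\[
V^2\le Cu\varphi\,V^\beta\|\hat F\|_{L_2}^{2(1-\beta)}\le CV^{1+\beta}\|\hat F\|_{L_2}^{2(1-\beta)} .
\]
Thus $\|\hat F\|_{L_2}^2\ge cV\ge c\sqrt\delta\,\varphi$. For small $\delta$ this contradicts \eqref{eq:three}.

Each requirement on $\delta$ involves only $\Omega$, $\nu$ and $\kappa$. Fixing one $\delta$ that meets all of them proves \eqref{eq:claim} and the theorem. \qed

\subsection{Proof of Theorem \ref{thm:median}}
The points $z_j$ form a quasi-uniform design with $2t$ in place of $h$, and $n'\asymp h^{-d}$. In this proof $W$ refers to that design, and $F(Z)=(f_k(z_j))_{jk}$. Write $m=m_\lambda$. By Proposition \ref{prop:lev}(i), $\|W\|_\HS^2\le Cm$.

Averaging the weights of (F4) over the layers of a group gives weights that are feasible in step 2 of the construction. Their squared norm is at most $C/\lfloor L/3\rfloor$. The chosen weights therefore satisfy $\sum_iu_i^2\le C/(nh^d)$. At most $\kappa nt^d$ of them are nonzero, so $\sum_i|u_i|\le C$. By (F2),
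\[
Y^{(l)}_{jk}=f_k(z_j)+e^{(l)}_{jk}+\Delta^{(l)}_{jk},\qquad |\Delta^{(l)}_{jk}|\le\bar\Delta_{jk}:=Ch^{\nu-d/2}|f_k|_{\nu,B(z_j,t)},
\]
where $e^{(l)}_{jk}=\sum_iu_i\epsilon_{ik}$.

The balls $B(z_j,t)$ are disjoint, so $\|\bar\Delta\|_\HS^2\le Cn'h^{2\nu}\|F\|^2$. For the same reason, and because the groups are disjoint, the $e^{(l)}_{jk}$ are independent over $(j,k,l)$. They are centered, their laws do not depend on $k$, and their variances are at most $\tau^2:=C\sigma^2n'/n$.

Let $e^*$ be the entrywise median of $e^{(1)},e^{(2)},e^{(3)}$. The median commutes with shifts and is $1$-Lipschitz in the maximum norm. Hence $|Y^*_{jk}-f_k(z_j)-e^*_{jk}|\le\bar\Delta_{jk}$. At least two of the three numbers $|e^{(l)}_{jk}|$ are at least $|e^*_{jk}|$, so
\[
\EE(e^*_{jk})^4\le\sum_{l<l'}\EE(e^{(l)}_{jk})^2\,\EE(e^{(l')}_{jk})^2\le3\tau^4 .
\]
The columns of $\EE e^*$ are equal, which gives $(\EE e^*)(I_p-J)=0$. It follows that
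\[
\tilde Y-F(Z)=(e^*-\EE e^*)(I_p-J)+e^{(1)}J+\Delta,\qquad \|\Delta\|_\HS\le2\|\bar\Delta\|_\HS .
\]

The entries of $e^*-\EE e^*$ are independent and centered, with fourth moments at most $48\tau^4$. Apply Lemma \ref{lem:noise} with $q=4$, for which $A\le p\|W\|_\HS^2$. Together with the Frobenius bound, it gives
\[
\EE\|W(e^*-\EE e^*)\|_{(r_1)}^2\le C\tau^2\min\{pm,\ r_1(p+m)\}.
\]
Right multiplication by $I_p-J$ does not increase this norm. Since $J$ is a projection of rank one, $\EE\|We^{(1)}J\|_\HS^2\le C\tau^2m$. Finally, $\|W\Delta\|_\HS^2\le Cn'\lambda\|F\|^2$. Lemma \ref{lem:det} and Proposition \ref{prop:sampling}, applied to the design $(z_j)$, complete the proof. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}
The lower bound is Lemma \ref{lem:gauss}. For the upper bound, put $h'=(3\kappa^2)^{1/d}h$. If $h'>h_0$, the zero predictor has risk at most $CR^2\le CR^2h^{2\nu}$. Otherwise Assumption \ref{as:design} holds with $h'$ in place of $h$, and the corresponding $L$ is at least $3$. Apply Theorem \ref{thm:median} with $r_1=r$ and
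\[
\lambda=\max\{(2C_0h')^{2\nu},\ \varphi(s)/R^2\},\qquad s\in\{p,r\}.
\]
The calculation after \eqref{eq:tune} gives the second and third entries of $\rho_*$, and the zero predictor gives the first. \qed

\section{Proofs of Propositions and Lemmas}\label{app:C}

\subsection{Proof of Proposition \ref{prop:sampling}}
If $h>h_0$, the claim follows from $\|g\|_{L_2}\le C\|g\|_\cN$. Otherwise, take the centers $c_b$ and the layers $X_1,\dots,X_L$ of Section \ref{sec:median}. The balls $B_b=B(c_b,(C_0+2)h)$ have bounded overlap, and the balls $B(c_b,2h)$ cover $\Omega$.

Let $x\in\Omega\cap B(c_b,2h)$. Take the weights of (F4) for the layer $X_l$ and the polynomial of (F2) for $B_b$. Then
\[
g(x)=\sum_iu_ig(x_i)+(g-\pi)(x)-\sum_iu_i(g-\pi)(x_i),
\]
and so
\[
g(x)^2\le C\sum_{x_i\in X_l\cap B_b}g(x_i)^2+Ch^{2\nu-d}|g|_{\nu,B_b}^2 .
\]
Integrating in $x$ and summing over $b$ gives $\|g\|_{L_2}^2\le Ch^d\sum_{x_i\in X_l}g(x_i)^2+Ch^{2\nu}\|g\|_\cN^2$. Now average over $l$ and use $h^d/L\le\kappa/n$. \qed

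\subsection{Proof of Proposition \ref{prop:lev}}
Write $m=m_\lambda$. For $g\in\cS$ and $v=W^{-1}g(X)$, we have $g(x_i)=w_i^Tv$ and $n\|g\|_\lambda^2=|v|^2$. Projection onto $\cS$ preserves $g(X)$ and does not increase $\|g\|_\lambda$. Hence
\begin{equation}\label{eq:lev}
|w_i|^2=\sup_{0\ne g\in\cN}\frac{g(x_i)^2}{n\|g\|_\lambda^2}.
\end{equation}
Fix $\psi$ as in (F3) with $\psi(0)=1$.

For (ii), let $t=m^{-1/d}$. Then $t\in[h,1]$ and $\lambda\le t^{2\nu}$. By Assumption \ref{as:design} and (F3), the function $g=\psi((\cdot-x_i)/t)$ has $\|g\|_\lambda^2\le Ct^d=C/m$. Insert it in \eqref{eq:lev}.

For (i) and (iii), first let $\lambda\ge h^{2\nu}$, so that $\lambda=m^{-2\alpha}$. Then (iii) is immediate, and holds for all $g\in\cN$. By (F1) and Proposition \ref{prop:sampling}, $g(x_i)^2\le Cm\|g\|_\lambda^2$, which gives (i).

If $\lambda<h^{2\nu}$, the design is quasi-uniform and $m=h^{-d}\asymp n$. Then (i) follows from $|w_i|\le1$. A function $g\in\cS$ has the least norm among all functions with values $g(X)$. Comparing it with $\sum_ig(x_i)\psi(2\kappa(\cdot-x_i)/h)$ and using (F3), we get $\|g\|_\cN^2\le Ch^{d-2\nu}n\|g\|_n^2\le Cm^{2\alpha}\|g\|_n^2$. This is (iii). \qed

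\subsection{Proof of Proposition \ref{prop:test}}
The set $\Omega$ contains $2N$ disjoint balls of radius $t=cN^{-1/d}\le1$. Keep the $N$ balls $B_j=B(a_j,t)$ with the fewest design points. Each contains at most $n/(N+1)$ points, and hence none if $N=n$.

Fix a smooth $\psi$ supported in the open unit ball, with unit $L_2$ norm, that is orthogonal to all polynomials of degree less than $\nu$. A normalized derivative of order $\lceil\nu\rceil$ of a bump function will do. Put $\psi_j=t^{-d/2}\psi((\cdot-a_j)/t)$.

The first inequality is (F3). The second follows from $\|\psi_j\|_\infty^2\le CN$ and the count of design points. For the third, (F2) gives $|\langle g,\psi_j\rangle_{L_2}|=|\langle g-\pi,\psi_j\rangle_{L_2}|\le Ct^\nu|g|_{\nu,B_j}$. Square and sum over $j$. \qed

\subsection{Proof of Lemma \ref{lem:det}}
Let $F_\lambda$ minimize $Q(G)=\|G-F\|_n^2+\lambda\|G\|^2$ over $\cN^p$. Since $Q$ is quadratic,
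\[
\|F-F_\lambda\|_\lambda^2=Q(F)-Q(F_\lambda)\le\lambda\|F\|^2 .
\]
Also $F_\lambda\in\cS^p$ and $F_\lambda(X)=W^2F(X)$.

Put $D=[WY]_{r_1}-WF(X)$ and $Z=W(Y-F(X))$. By \eqref{eq:iso} and \eqref{eq:closed}, $\sqrt n\,\|\hat F-F_\lambda\|_\lambda=\|D\|_\HS$. The matrix $WF(X)$ has rank at most $r_1$, so the optimality of $[WY]_{r_1}$ gives $\|D-Z\|_\HS\le\|Z\|_\HS$. Since $D$ has rank at most $2r_1$,
\[
\|D\|_\HS^2\le2\langle D,Z\rangle_\HS\le2\|D\|_\HS\|Z\|_{(2r_1)}\le2\sqrt2\,\|D\|_\HS\|Z\|_{(r_1)} .
\]
The triangle inequality completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:noise}}
We use the following result.

\begin{lemma}[Edge universality; \citealp{brailovskaya2024}, Section 2.2.1]\label{lem:BvH}
Let $S$ be a sum of independent centered symmetric $D\times D$ random matrices, $D\ge2$, each of operator norm at most $b$ almost surely. Let $G$ be the centered Gaussian symmetric matrix whose entries have the same covariances as those of $S$. Put $v^2=\|\EE S^2\|_\op$ and $v_*^2=\sup_{|x|=|y|=1}\EE|\langle x,Sy\rangle|^2$. Then for all $t\ge0$, with an absolute constant $C$,
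\[
\PP\Big(\|S\|_\op>\EE\|G\|_\op+C\big(v_*t^{1/2}+b^{1/3}v^{2/3}t^{2/3}+bt\big)\Big)\le De^{-t}.
\]
\end{lemma}

In this proof let $m=\|W\|_\HS^2$ and $T^2=m+p+(A/r)^{2/q}$. Then $T\ge1$ and $A\le rT^q$, and we must show that $\EE\|W\cE\|_{(r)}^2\le CrT^2$.

Put $\xi_{ik}=|w_i|\,|\epsilon_{ik}|$, so that $\sum_{i,k}\EE\xi_{ik}^q\le A$. For the intervals $I_1=[0,\sqrt T]$, $I_2=(\sqrt T,T]$ and $I_3=(T,\infty)$, let $\cE_j$ be the matrix with entries
\[
\epsilon_{ik}1\{\xi_{ik}\in I_j\}-\EE\big[\epsilon_{ik}1\{\xi_{ik}\in I_j\}\big].
\]
Then $\cE=\cE_1+\cE_2+\cE_3$. We bound the three parts separately. In each case $\eta_{ik}$ denotes the entries of the part being considered. They are independent and centered, with variance at most one.

\medskip\noindent\textbf{Case 1: large entries.}
We have
\[
\EE\|W\cE_3\|_\HS^2\le\sum_{i,k}\EE\,\xi_{ik}^21\{\xi_{ik}>T\}\le AT^{2-q}\le rT^2 .
\]

\medskip\noindent\textbf{Case 2: intermediate entries.}
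Let $Z=W\cE_2$, with columns $Z_k$, and let $\Sigma_k=\EE Z_kZ_k^T$. Put $\vartheta=T^{1-q/2}$. Since $|w_i|\le1$,
\[
\EE\eta_{ik}^2\le\EE\,\epsilon_{ik}^21\{|\epsilon_{ik}|>\sqrt T\}\le\vartheta .
\]
Hence $\Sigma_k\preceq\vartheta WW^T$, so $\|\Sigma_k\|_\op\le\vartheta$ and $\tr\Sigma_k\le\vartheta m$. Moreover,
\[
\sum_k\tr\Sigma_k\le\sum_{i,k}\EE\,\xi_{ik}^21\{\xi_{ik}>\sqrt T\}\le\vartheta A,
\]
and
\[
\sum_{i,k}|w_i|^4\,\EE\eta_{ik}^4\le16\sum_{i,k}\EE\,\xi_{ik}^41\{\xi_{ik}\le T\}\le16AT^{4-q}.
\]
By independence, $\EE(Z_k^TZ_l)^2=\tr(\Sigma_k\Sigma_l)$ for $k\ne l$, and $\EE|Z_k|^4\le\sum_i|w_i|^4\EE\eta_{ik}^4+3(\tr\Sigma_k)^2$. Summing over $k$ and $l$,
\[
\EE\|Z^TZ\|_\HS^2\le(p+3m)\vartheta^2A+16AT^{4-q}\le19AT^{4-q}\le19rT^4 .
\]
The Cauchy--Schwarz inequality gives $\|Z\|_{(r)}^2\le\sqrt r\,\|Z^TZ\|_\HS$. Therefore $\EE\|Z\|_{(r)}^2\le5rT^2$.

\medskip\noindent\textbf{Case 3: small entries.}
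Here $|w_i||\eta_{ik}|\le2\sqrt T$, and it suffices to show $\EE\|W\cE_1\|_\op^2\le CT^2$. Let $\Pi$ project onto the $\min\{n,p^2\}$ leading left singular vectors of $W$.

First consider $\Pi W\cE_1=\sum_{i,k}\eta_{ik}\Pi w_i\mathbf e_k^T$, where $\mathbf e_k$ is the $k$th coordinate vector. View it as a map into the range of $\Pi$, and apply Lemma \ref{lem:BvH} to its symmetric dilation, which has the same operator norm. We may take
\[
D\le p^2+p\le2T^4,\qquad b=2\sqrt T,\qquad v^2\le\max\{m,p\}\le T^2,\qquad v_*\le1 .
\]
The Gaussian matrix is the dilation of $\Pi W\Gamma$, where $\Gamma$ has independent centered normal entries of variance at most one. By Jensen's inequality, raising all the variances to one can only increase the expected norm. The Chevet--Gordon inequality \citep{gordon1985} then gives
\[
\EE\|\Pi W\Gamma\|_\op\le\|W\|_\HS+\sqrt p\,\|W\|_\op\le2T .
\]
For $t=\log(2T^4)+y$ with $y\ge0$, we have $t^{1/2}+T^{5/6}t^{2/3}+T^{1/2}t\le CT(1+y)$. So $\PP(\|\Pi W\cE_1\|_\op>CT(1+y))\le e^{-y}$, and $\EE\|\Pi W\cE_1\|_\op^2\le CT^2$.

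For the remainder put $H=W^T(I_n-\Pi)W$. Then $\tr H\le m$ and $\|H\|_\op\le m/p^2$, so $\|H\|_\HS^2\le m^2/p^2$. Write
\[
\cE_1^TH\cE_1=\mathrm{diag}(S_1,\dots,S_p)+M,\qquad S_k=\sum_iH_{ii}\eta_{ik}^2 .
\]
Each entry of $M$ is a sum of products of two distinct independent centered variables, and has second moment at most $2\|H\|_\HS^2$. Hence $\EE\|M\|_\HS\le\sqrt2\,m$.

Since $0\le H_{ii}\le|w_i|^2$, the summands of $S_k$ lie in $[0,4T]$, and $\EE S_k\le m$. The inequality $e^x\le1+2x$ on $[0,1]$ gives $\EE\exp\{S_k/(4T)\}\le\exp\{m/(2T)\}$. Consequently
\[
\EE\max_kS_k\le2m+4T\log p\le10T^2 .
\]
Thus $\EE\|(I_n-\Pi)W\cE_1\|_\op^2=\EE\|\cE_1^TH\cE_1\|_\op\le12T^2$. This completes Case 3, and the lemma follows from the triangle inequality. \qed

\subsection{Proof of Lemma \ref{lem:gauss}}
Use the error law $N(0,\sigma^2/2)$, which lies in $\mathcal P_q(\sigma)$ for $q\le4$. Let $N$ and $s\le p$ be positive integers with $\min\{N,s\}\le r$. With the functions of Proposition \ref{prop:test} and signs $\omega_{jk}\in\{-1,1\}$, define
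\[
F_\omega=\eta\sum_{j\le N}\sum_{k\le s}\omega_{jk}\psi_j\mathbf e_k,\qquad
\eta^2=c\min\Big\{\frac{R^2N^{-2\alpha}}{Ns},\ \frac{\sigma^2}n\Big\}.
\]
For small $c$, every $F_\omega$ lies in $\mathcal A_r(R)$. Changing one sign changes the law of $Y$ by a Kullback--Leibler divergence of at most $Cn\eta^2/\sigma^2\le1/2$. Assouad's lemma \citep[Theorem 2.12]{tsybakov2009} then shows that any estimator of $\omega$ gets at least $cNs$ signs wrong in expectation, for some $\omega$. By orthonormality,
\begin{equation}\label{eq:assouad}
\mathcal M_q\ge cNs\eta^2\ge c\min\{R^2N^{-2\alpha},\ \sigma^2Ns/n\}.
\end{equation}
By \eqref{eq:mu}, for $N=\lceil\mu(s)\rceil$ the right side is at least $c\min\{R^2,\varphi(s)\}$.

First take $s=r$ and $N=\lceil\mu(r)\rceil$. This gives $\mathcal M_q\ge c\min\{R^2,\varphi(r)\}$. Next take $s=p$ and $N=\min\{r,\lceil\mu(p)\rceil\}$. If $r<\lceil\mu(p)\rceil$, then $r<\mu(p)$, and the minimum in \eqref{eq:assouad} equals $\sigma^2rp/n$. So in either case $\mathcal M_q\ge c\min\{R^2,\varphi(p),\sigma^2rp/n\}$. The sum of these two minima is at least $\rho_*$.

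Finally, take $N=n$ in Proposition \ref{prop:test}. The two functions $\pm cRn^{-\alpha}\psi_1\mathbf e_1$ lie in $\mathcal A_r(R)$ and produce the same law of $Y$. Hence $\mathcal M_q\ge cR^2n^{-2\alpha}$. \qed

\end{document}
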